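# THE COST OF DAMPING IN THE THEORY OF SECANT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inexact Newton method with secant preconditioners of Martínez (Journal of Computational and Applied Mathematics, 60, pp. 115-125, 1995), the trial step may be damped so as to minimize either the true or the preconditioned linear residual. We ask what this does to the rate of convergence. We consider the structured good and bad Broyden preconditioners without restarts, under Lipschitz conditions at a nonsingular solution in $\mathbb R^n$, and convergent runs whose preconditioners and their inverses are bounded. The error is always eventually at most $\exp(-\mu k^2)$ for some $\mu>0$. If the good formula is combined with the true residual, or the bad formula with the preconditioned one, this order is attained, from suitable initial data, for every system whose Jacobian at the solution is not a multiple of an orthogonal matrix. For the other two combinations the error is eventually at most $\exp(-\exp(\mu k^{1/(n-1)}))$, so their R-order exceeds one if $n=2$. It can equal one for every $n\ge3$, and the exponent $1/(n-1)$ is optimal for $n=3$.

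**Key words:** Nonlinear systems, secant preconditioners, Broyden's methods, damping, R-order.

**AMS:** 65H10

## 1. Introduction.

Consider a system $F(x)=0$ of $n\ge2$ equations in $n$ unknowns, with Jacobian $J$. An inexact Newton method sets $x_{k+1}=x_k+s_k$, where $s_k$ solves $J(x_k)s=-F(x_k)$ approximately. See Dembo, Eisenstat and Steihaug [1982]. Martínez [1993] preconditioned this linear system by a secant matrix $B_k$, and tested the step $d_k=-B_k^{-1}F(x_k)$ before calling the linear solver. Martínez [1995] replaced this trial step by $\lambda_kd_k$, where $\lambda_k$ is $1$ or one of

$$\lambda_k^1=\operatorname*{Argmin}_\lambda\|\lambda J(x_k)d_k+F(x_k)\|,\qquad 
\lambda_k^2=\operatorname*{Argmin}_\lambda\|B_k^{-1}[\lambda J(x_k)d_k+F(x_k)]\|. \tag{1.1}$$

Here $\|\cdot\|$ is the 2-norm. His theorems reach the same conclusion for the three choices: the trial step is eventually accepted and the convergence is superlinear. Since $\lambda_k^1$ and $\lambda_k^2$ are optimal for one step and tend to $1$, one may expect them to be harmless. We show that they change the rate, and that the change depends on the secant formula with which they are used.

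For unit steps, Gay [1979] proved that the methods of Broyden [1965] solve linear systems in $2n$ steps, and deduced $2n$-step quadratic convergence. The error then decreases doubly exponentially. The work closest to our question is that of Deuflhard, Freund and Walter [1990]. They studied damped secant methods for linear systems and concluded that the good and the bad formula call for different line searches. Following this idea, we call the combinations (good, $\lambda^2$) and (bad, $\lambda^1$) *matched*, and the combinations (good, $\lambda^1$) and (bad, $\lambda^2$) *crossed*.

To our knowledge, the best rate available for these damped methods is of the type $(\mathrm{const}/k)^{k/2}$, which comes from bounded deterioration. For bounds of this type see Griewank [1987] and, with unit steps and explicit constants, Lin, Ye and Zhang [2021]. Ye, Lin and Zhang [2021] obtained faster explicit rates for variants that update along directions other than the steps. For BFGS with exact line searches, Liu, Li and Wen [2026] constructed a run of Q-order one, a property that does not restrict the R-order.

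Let $e_k$ be the error. Under the assumptions of Section 2, we prove the following for large $k$, with constants $\mu,\Gamma>0$ that depend on the run.

* Every sequence of choices of $\lambda_k$ gives $e_k\le\exp(-\mu k^2)$.
* For each crossed combination, and every $F$ whose Jacobian at the solution is not a multiple of an orthogonal matrix, some runs have $e_k\ge\exp(-\Gamma k^2)$.
* Without crossed steps, $e_k\le\exp(-\exp(\mu k^{1/(n-1)}))$.
* For each matched combination and each $n\ge3$, some system has a run with $e_k\ge\exp(-\exp(\Gamma\sqrt k))$.

The upper bounds are proved in Section 2 and the lower bounds in Section 3. Section 4 gives a remedy and lists what remains open.

## 2. The algorithm and its rate of convergence.

Let $0<\theta_k\le\theta<1$ and $\theta_k\to0$. Starting from $x_0$ and a nonsingular $B_0$, the algorithm of Martínez [1995] repeats the following steps.

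**Step 1.** Choose $\lambda_k\in\{1,\lambda_k^1,\lambda_k^2\}$. Put $s_k=\lambda_kd_k$ if

$$\|\lambda_kJ(x_k)d_k+F(x_k)\|\le\theta\|F(x_k)\|. \tag{2.1}$$

**Step 2.** If (2.1) fails, take any $s_k$ with $\|B_k^{-1}[J(x_k)s_k+F(x_k)]\|\le\theta_k\|B_k^{-1}F(x_k)\|$.

**Step 3.** Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$, and update $B_k$.

The update uses a given matrix function $C$, which is constant in the classical methods. Throughout a run it is either the *good* formula

$$B_{k+1}=G+\frac{(y_k-Gs_k)s_k^T}{s_k^Ts_k},\qquad G=B_k+C(x_{k+1})-C(x_k),$$

or the *bad* formula

$$B_{k+1}^{-1}=G+\frac{(s_k-Gy_k)y_k^T}{y_k^Ty_k},\qquad G=B_k^{-1}+C(x_{k+1})^{-1}-C(x_k)^{-1}.$$

A trial step is *unit*, *matched* or *crossed* according to the rule that selects $\lambda_k$. The last two kinds are *damped*.

**Local assumptions.** Near a zero $x_*$ of $F$, the map $F$ is $C^1$ and $C$ is continuous. The matrices $J_*=J(x_*)$ and $C(x_*)$ are nonsingular, and

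$$\|J(x)-J_*\|+\|C(x)-C(x_*)\|=O(\|x-x_*\|).$$

A run is *regular* if $0\ne e_k\equiv\|x_k-x_*\|\to0$ and $\|B_k\|$, $\|B_k^{-1}\|$ are bounded. Apart from excluding finite termination, these are the convergence and boundedness hypotheses of Martínez [1995, Theorems 2.2-2.4].

We treat the two formulae together by means of the following variables.

| | $r$ | $H$ | $E$ | $W$ | $S$ for $\lambda^1$ | $S$ for $\lambda^2$ | $\iota$ |
|---|---|---|---|---|---|---|---|
| good | $-J_*^{-1}F(x)$ | $B^{-1}J_*$ | $H^{-1}-I$ | $J_*$ | $W$ | $H$ | $0$ |
| bad | $-F(x)$ | $J_*B^{-1}$ | $I-H$ | $J_*^{-1}$ | $I$ | $WH$ | $1$ |

Let $P(v)=I-vv^T/v^Tv$. The *linear step* from a state $(E,r)$, $r\neq0$, is

$$p=Hr,\qquad r_+=r-\lambda p,\qquad E_+=EP(p), \tag{2.2}$$

where $\lambda=1$ or $\lambda$ minimizes $\|S(r-\lambda p)\|$. Note that $H$ is a polynomial in $E$, and that $r-p$ equals $Ep$ (good) or $Er$ (bad). For a sequence of states we write

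$$\rho_k=\frac{\|r_{k+1}\|}{\|r_k\|},\qquad c_k=\frac{|\langle p_k,p_{k+1}\rangle|}{\|p_k\|\,\|p_{k+1}\|},\qquad \delta_k=\|\Lambda^{n-1}E_k\|,$$

where $\Lambda^{n-1}$ is the exterior power. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

The first lemma reduces a regular run to (2.2). It combines the argument of Broyden, Dennis and Moré [1973] with the acceptance theorem of Martínez [1995], and we prove it for completeness.

**Lemma 2.1.** *Under the local assumptions, a regular run has $\rho_k\to0$. For large $k$, all three trial steps satisfy (2.1), and $E_{k+1}$, $r_{k+1}$ differ from the result of the corresponding linear step by $O(\|r_k\|)$ and $O(\|r_k\|^2)$ respectively.*

**Proof.** The condition numbers of the $B_k$ are bounded. So, for large $k$, every step satisfies $\|J(x_k)s_k+F(x_k)\|\le\theta\|F(x_k)\|$. Hence $s_k=O(e_k)$, the norms $\|F(x_k)\|\asymp e_k$ decrease geometrically, and $\sum e_k<\infty$. The updates give

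$$E_{k+1}=E_kP(v_k)+O(e_k),$$

with $v_k=s_k$ (good) or $v_k=y_k$ (bad). Therefore

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kv_k\|^2/\|v_k\|^2+O(e_k),$$

and $E_kv_k=o(\|v_k\|)$.

If the trial step is accepted, $v_k$ is parallel to $p_k$ up to an angle $O(e_k)$. Otherwise $v_k=r_k+o(\|r_k\|)$. Since $H_k^{\pm1}$ are bounded and commute with $E_k$, both cases give $r_k-p_k=o(\|r_k\|)$. Thus $\lambda_k^1,\lambda_k^2\to1$, all trial residuals are $o(\|r_k\|)$, and $\rho_k\to0$. Finally, replacing $J(x_k)$ by $J_*$ changes $\lambda_k$ by $O(e_k)$, and $y_k=J_*s_k+O(e_k\|s_k\|)$. This gives the last assertion. □

The last assertion holds, by the same computation, for any single accepted trial step near $x_*$ with $H^{\pm1}$ bounded.

We now study (2.2) on a Euclidean space of any dimension $n\ge1$. We allow $W$ to be any injective linear map into a Euclidean space, so that (2.2) can be restricted to an $E$-invariant subspace containing $r$.

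A *$K$-orbit of length $N$* is a sequence of states $(E_k,r_k)$, $0\le k\le N$, joined by linear steps, such that $r_k\ne0$, $\|H_k^{\pm1}\|\le K$, and the singular values of $W$ lie in $[1/K,K]$. A sequence has *depth at most $L$* if $\|r_j\|\ge e^{-L}\|r_i\|$ whenever $i\le j$. In Lemmas 2.2-2.6, constants depend only on $n$ and $K$, and $\Gamma$ may change from line to line.

**Lemma 2.2.** *There is $D\ge1$ with the following property. Let $L\ge1$ and $\eta=e^{-DL}$. Let a sequence of states have length $N\le L$ and depth at most $L$, and obey the bounds of a $K$-orbit. Suppose it satisfies (2.2) with errors at most $\eta$ in $E_{k+1}$ and $\eta\|r_k\|$ in $r_{k+1}$. If $\|\tilde E_0-E_0\|\le\eta$, then linear steps of the same kinds, started at $(\tilde E_0,r_0)$, form a $2K$-orbit of length $N$ and depth at most $2L$.*

**Proof.** The linear step is homogeneous in $r$, and it is Lipschitz on the compact set $\|r\|=1$, $\|H^{\pm1}\|\le2K$. Put

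$$\Delta_k=\eta+\|\tilde E_k-E_k\|+\big\|\tilde r_k/\|\tilde r_k\|-r_k/\|r_k\|\big\|.$$

While $\|\tilde H_k^{\pm1}\|\le2K$, the vectors $\tilde r_{k+1}/\|\tilde r_k\|$ and $r_{k+1}/\|r_k\|$ differ by at most $\Gamma\Delta_k$. As $\rho_k\le\Gamma$, normalization gives $\Delta_{k+1}\le\Gamma\Delta_k/\rho_k$. So $\Delta_k\le2\eta\,\Gamma^Le^L$. Since $\rho_k\ge e^{-L}$, a large $D$ ensures inductively that $\|\tilde H_k^{\pm1}\|\le2K$ and $\tilde\rho_k\ge\rho_k/2$. The depth is then at most $L+N\log2\le2L$. □

The difference between matched and crossed steps lies in the angle between consecutive directions.

**Lemma 2.3.** *In a $K$-orbit:*

*(a) if step $k$ is damped, then $c_k\le\bar\gamma$ for a constant $\bar\gamma<1$;*

*(b) if step $k-\iota$ is matched, then $c_{k-\iota}\le\Gamma\rho_k$. If in addition $n=2$, step $k$ is matched and $\|E_k\|$ is small enough, then $c_{k-\iota}\asymp\rho_k$.*

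**Proof.** (a) We have $Sr_{k+1}\perp Sp_k$, and $H_{k+1}p_k=p_k$ because $E_{k+1}p_k=0$. So $T=SH_{k+1}^{-1}$ maps $p_k$ and $p_{k+1}$ to orthogonal vectors. Hence $\|T(p_{k+1}-tp_k)\|\ge\|Tp_{k+1}\|$ for all $t$. The sine of the angle between $p_k$ and $p_{k+1}$ is therefore at least $1/\operatorname{cond}(T)$.

(b) If $S=I$, then $r_k\perp p_{k-1}$, so $c_{k-1}\le\sin\angle(r_k,p_k)\le\rho_k$. Both inequalities are equalities under the additional hypotheses.

For the good formula with $S=H_k$, put $g_k=E_kp_k$ and $q=H_kr_{k+1}=p_k-\lambda H_kp_k$. Then $q\perp H_kp_k$, so $\langle p_k,q\rangle=\|q\|^2$. From $H_k^{-1}=H_{k+1}^{-1}+g_kp_k^T/\|p_k\|^2$ we get $p_{k+1}=q+H_{k+1}g_k\|q\|^2/\|p_k\|^2$. Thus

$$\langle p_k,p_{k+1}\rangle=\|q\|^2\big(1+O(\|E_k\|)\big).$$

Since $\|q\|\asymp\|r_{k+1}\|$, both claims follow. □

The next lemma adapts the dimension count of Gay [1979] to unit steps that need not be consecutive.

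**Lemma 2.4.** *An orbit contains at most $2n-1$ unit steps.*

**Proof.** Let $V_k$ be the smallest $E_k$-invariant subspace containing $r_k$. It contains $p_k$ and $r_{k+1}$ and is invariant under $E_{k+1}$, so $V_{k+1}\subset V_k$. For $k\ge1$, the space $V'=E_kV_{k-1}$ is a proper subspace of $V_{k-1}$, because $E_kp_{k-1}=0$. It is invariant under $E_{k+1}=E_kP(p_k)$, because $p_k\in V_{k-1}$. If step $k$ is a unit step, then $r_{k+1}=r_k-p_k\in V'$, and so $\dim V_{k+1}<\dim V_{k-1}$. This can occur for at most $n-1$ indices $k\ge1$ of each parity. □

For damped steps the spaces $V_k$ need not shrink. We replace their dimension by a volume.

**Lemma 2.5.** *In a $K$-orbit with $n\ge2$ and $\|r_0\|=1$,*

$$\delta_k\le\delta_0\,c_0\cdots c_{k-2},\qquad 
\mathcal D_k\equiv|\det(r_k,E_kr_k,\dots,E_k^{n-1}r_k)|\le\Gamma^{k+1}\delta_1\cdots\delta_k.$$

**Proof.** Under the usual identification of $\Lambda^{n-1}\mathbb R^n$ with $\mathbb R^n$, the map $\Lambda^{n-1}P(p)$ is the orthogonal projection onto the line of $p$. Since $E_k=E_0P(p_0)\cdots P(p_{k-1})$, the first inequality follows.

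Put $g_k=E_kp_k$ and $\Omega(E,g)=g\wedge Eg\wedge\dots\wedge E^{n-2}g$. The range of $E_{k+1}-E_k$ lies in the span of $g_k$, so

$$\Omega(E_{k+1},g_k)=\Omega(E_k,g_k).$$

(In linear control theory this is the invariance of the controllability determinant under feedback.) Next, $E_{k+1}H_{k+1}p_k=0$ gives

$$g_{k+1}=E_{k+1}H_{k+1}(r_k-p_k),$$

whatever $\lambda$ is. For the good formula, $r_k-p_k=g_k$. For the bad one, $H_{k+1}=H_k+g_kp_k^T/\|p_k\|^2$ and $H_k(r_k-p_k)=g_k$, so $H_{k+1}(r_k-p_k)=g_k\langle p_k,r_k\rangle/\|p_k\|^2$.

In both cases $g_{k+1}=T_kE_{k+1}g_k$, where $T_k$ is bounded and commutes with $E_{k+1}$. Hence

$$\Omega(E_{k+1},g_{k+1})=\Lambda^{n-1}(T_kE_{k+1})\,\Omega(E_k,g_k),$$

and $\|\Omega(E_k,g_k)\|\le\Gamma^{k+1}\delta_1\cdots\delta_k$. Finally, $|\det H_k|\,\mathcal D_k=\|p_k\wedge\Omega(E_k,g_k)\|$ and $\|p_k\|\le\Gamma^{k+1}$. □

When the volume is very small, the orbit is close to one of lower dimension. This allows an induction on $n$.

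**Lemma 2.6.** *Let a $K$-orbit have length $N$ and depth at most $L$, where $L\ge3$. Then:*

*(a) $N\le\Gamma\sqrt L$;*

*(b) if it has no crossed steps, $N\le\Gamma(\log L)^{n-1}$;*

*(c) if it has no crossed steps, $n\ge2$ and $\delta_0\le e^{-L/4}$, then $N\le\Gamma(\log L)^{n-2}$.*

**Proof.** If $n=1$, a damped step gives $r_+=0$, so $N\le1$ by Lemma 2.4. Let $n\ge2$, assume the lemma in lower dimensions, and normalize $\|r_0\|=1$. Put $D'=n+Dn(n-1)/2$. We first show:

$(*)$ *If $N\le L$ and $\mathcal D_k\le e^{-D'L}$, there is a $2K$-orbit in a dimension less than $n$, of length $N-k$ and depth at most $2L$, whose steps are of the same kinds as steps $k,\dots,N-1$.*

Write $E_k$ as an upper Hessenberg matrix $(h_{ij})$ in an orthonormal basis that begins with $r_k/\|r_k\|$. Then

$$\prod_{i=1}^{n-1}|h_{i+1,i}|^{n-i}=\mathcal D_k/\|r_k\|^n\le e^{-DLn(n-1)/2}.$$

So some $|h_{i+1,i}|$ is at most $e^{-DL}$. Replace this entry by zero. The new matrix has a proper invariant subspace containing $r_k$, and the orbit given by Lemma 2.2 stays in that subspace. This proves $(*)$.

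(a) By Lemma 2.4, removing the unit steps leaves at most $2n$ orbits. So we may assume that all steps are damped. Lemmas 2.3 and 2.5 give

$$\mathcal D_k\le\Gamma^{k+1}\bar\gamma^{k(k-1)/2},$$

and the right side is at most $e^{-D'L}$ for some $k=O(\sqrt L)$. If $N\le L$, then either $N<k$, or $(*)$ and the induction hypothesis apply. In both cases $N\le\Gamma\sqrt L$. For large $L$, the case $N>L$ is excluded by applying this bound to the first $\lfloor L\rfloor$ steps. Smaller $L$ are covered by increasing $\Gamma$.

(c) By (a) we may assume that $L$ is large and $N\le L$. Lemma 2.5 gives $\mathcal D_k\le\Gamma^{k+1}e^{-kL/4}$, which is at most $e^{-D'L}$ for $k=\lceil4D'\rceil+1$. Apply $(*)$ and then (b) in lower dimensions.

(b) Again we may assume that there are no unit steps. Let $N(L)$ be the greatest length of a $K$-orbit of depth at most $L$ with only matched steps. Put $m=N(L)+2=O(\sqrt L)$. Consider such an orbit of depth at most $2L$ and length greater than $m$. Its states $1,\dots,m$ do not have depth at most $L$, so $\rho_i\cdots\rho_{j-1}<e^{-L}$ for some $1\le i<j\le m$. By Lemmas 2.3(b) and 2.5, for large $L$,

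$$\delta_{m+1}\le\Gamma^{m+1}e^{-L}\le e^{-L/2}.$$

Part (c) applies from state $m+1$ on, and gives $N(2L)\le N(L)+3+\Gamma(\log2L)^{n-2}$. Summing over dyadic values of $L$ proves (b). □

We now return to the nonlinear algorithm.

**Theorem 2.7.** *Suppose that the local assumptions hold and $n\ge2$. For every regular run there is $\mu>0$ such that, for all large $k$:*

*(a) $e_k\le\exp(-\mu k^2)$;*

*(b) $e_k\le\exp(-\exp(\mu u_k))$, where $u_k$ is the number of unit steps before iteration $k$;*

*(c) if only finitely many steps are crossed, $e_k\le\exp(-\exp(\mu k^{1/(n-1)}))$.*

**Proof.** Put $\ell_k=-\log\|r_k\|=-\log e_k+O(1)$. Take $K$ large enough for the run, take $D$ from Lemma 2.2, and put $\sigma=1/(2D)$. We discard finitely many steps, so that Lemma 2.1 applies, $\ell_0$ is large, and all $\rho_k$ are small, in particular below $1/e$.

Consider a piece of the run that starts at $k$ and has depth at most $L$, where $3\le L\le\sigma\ell_k$. Its length is at most $L$, and its errors in the sense of Lemma 2.2 are $O(e^{-\ell_k})$, hence at most $e^{-DL}$. So there is a $2K$-orbit of depth at most $2L$ with the same initial state, length and kinds of steps. We call it the *shadow* of the piece.

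Let $k_0=0$, and let $k_{i+1}$ be the first index with $\ell_{k_{i+1}}>(1+\sigma)\ell_{k_i}$. Apply Lemmas 2.6(a) and 2.4 to the shadow of the states $k_i,\dots,k_{i+1}-1$. We find that $k_{i+1}-k_i=O(\sqrt{\ell_{k_i}})$, and that at most $2n$ of these steps are unit steps. Since $\ell_{k_i}$ grows at least geometrically, $k=O(\sqrt{\ell_k})$ and $u_k=O(\log\ell_k)$. This proves (a) and (b).

For (c), assume that no step is crossed. Call step $k\geq1$ *ordinary* if, for both $j=k-1$ and $j=k$, step $j$ is matched and $\rho_j\ge\|r_j\|^{1/4}$. A violation of the last inequality multiplies $\ell_j$ by more than $5/4$. Together with (b), this shows that only $O(\log\ell_k)$ of the first $k$ steps are not ordinary.

At an ordinary step, for $j=k-1,k$, the directions of $r_{j+1}$ and $p_{j+1}$ differ from those produced by the linear step by

$$O(\|r_j\|/\rho_j)=O(\|r_{k-1}\|^{3/4})=O(\|r_k\|^{3/5})=O(\rho_k).$$

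So the proof of Lemma 2.3(b) gives $c_{k-\iota}=O(\rho_k)$, and we may assume $c_{k-\iota}\le\rho_k^{1/2}$. Let $\alpha_k$ be the sum of $\log(1/\rho_j)$ over the ordinary steps $j<k$. Then, for all $k\ge1$,

$$c_{k-\iota}\le e^{-(\alpha_{k+1}-\alpha_k)/2},\qquad \alpha_k\le\ell_k,\qquad \alpha_{k+1}\le\tfrac{25}{16}\ell_{k-1}.$$

For the last inequality, note that $\ell_{k+1}\le\frac{25}{16}\ell_{k-1}$ if step $k$ is ordinary, and that $\alpha_{k+1}=\alpha_k\le\frac54\ell_{k-1}$ otherwise.

By Lemma 2.1, $E_{j+2}=E_{j+1}P(p_j)P(p_{j+1})+O(\|r_j\|)$. Hence $\delta_{j+2}\le c_j\delta_{j+1}+O(\|r_j\|)$. The numbers $\zeta_k=\delta_{k+1-\iota}\,e^{\alpha_k/2}$ therefore satisfy $\zeta_{k+1}\le\zeta_k+O(\|r_{k-1}\|^{7/32})$, so they are bounded. It follows that

$$\delta_{k+1}=O(e^{-\alpha_k/2}). \tag{2.3}$$

From the first $k$ steps, remove those that are not ordinary and those at which $\alpha$ reaches or passes a power of $2$. There remain $O(\log\ell_k)$ stretches. In each of them $\alpha$ stays in an interval $[a,2a)$ with $a\le\ell_k$. Every ordinary step adds at least $1$ to $\alpha$, so the stretches with $a$ below a fixed bound have bounded total length.

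Let $a$ be large. The stretch has depth at most $a$, and $\ell_j\ge a$ on it. By (2.3), $\delta_j\le e^{-a/4}$ after its first step. Removing this step and at most $1/\sigma$ others, we cut it into pieces of depth at most $\sigma a$. Lemma 2.6(c), with $L=2\sigma a\le a$, applies to their shadows. So the stretch has length $O((\log a)^{n-2})$. Altogether $k=O((\log\ell_k)^{n-1})$, which is (c). □

## 3. Some slow runs.

Recall that a convergent sequence has R-order greater than one if $e_k\le\exp(-q^k)$ for some $q>1$ and all large $k$. The runs of this section converge superlinearly and have R-order one.

Both constructions use the damped linear step in a plane. Let $E=Z$ be a $2\times2$ matrix with $X=\|Z\|$ small, and put $\xi=r/\|r\|$. Then $S^TS=M+O(X)$, where $M=W^TW$ for a crossed step and $M=I$ for a matched one. The vector $r_+$ is the $S^TS$-orthogonal projection of $r-p$ with kernel spanned by $p$. Hence

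$$r_+/\|r\|=Q(\xi)Z\xi+O(X^2),\qquad Z_+=ZP(\xi)+O(X^2), \tag{3.1}$$

where $Q(\xi)$ is the $M$-orthogonal projection with kernel spanned by $\xi$. We write $\xi^\perp$ for $\xi$ rotated by a right angle.

The first theorem shows that the order $k^2$ in Theorem 2.7(a) is attained without any special choice of $F$.

**Theorem 3.1.** *Suppose that the local assumptions hold, $n\ge2$ and $\kappa=\|J_*\|\|J_*^{-1}\|>1$. Use either formula, with the crossed parameter at every iteration. Let $0<\gamma\le(\kappa^2-1)/(\kappa^2+1)$ and $\varepsilon>0$. Then there are $x_0$, $B_0$ within $\varepsilon$ of $x_*$, $J_*$ such that the run is regular, every trial step is accepted, and*

$$\log e_k=\tfrac12k^2\log\gamma'+O(k)$$

*for some $\gamma'\in(0,1)$ with $|\gamma'-\gamma|<\varepsilon$. If $n=2$, the set of such $(x_0,B_0)$ has nonempty interior.*

**Proof.** Let $\Pi_0$ be spanned by right singular vectors of $W$ for its two extreme singular values. On $\Pi_0$, the matrix $W^TW$ is a multiple of $\operatorname{diag}(1,\kappa^2)$. The vectors $(\kappa,\pm1)$ are $W^TW$-orthogonal, and so are the axes. By continuity, there are unit vectors $a,b\in\Pi_0$ with $Wa\perp Wb$ and $|\langle a,b\rangle|=\gamma$. Fix a unit vector $u\in\Pi_0$ parallel to neither.

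*Coordinates.* Identify $\Pi_0$ with $\mathbb R^2\times\{0\}$. Fix a small $t>0$ and put $E_*=\operatorname{diag}(0,0,t,\dots,t)$. Each $E$ near $E_*$ has a unique invariant plane $\Pi$ near $\Pi_0$, which depends smoothly on $E$. Choose orthogonal matrices $U(\Pi)$, smooth in $\Pi$, that map $\Pi_0$ to $\Pi$, with $U(\Pi_0)=I$. Write

$$U^TEU=\begin{pmatrix}Z&*\\0&Y\end{pmatrix},\qquad U^Tr=\begin{pmatrix}\nu\xi\\ w\end{pmatrix},\qquad \nu>0,\quad\|\xi\|=1,\quad X=\|Z\|.$$

Let $M$ be the matrix of the form $\|W\cdot\|^2$ on $\Pi$ in this frame. Constants below may depend on $F,C,a,b,u,t$.

*One iteration.* Suppose that $X$ is small, $\|w\|\le\nu X^2$ and $\nu\le X^3$. The trial residual is $O(\nu X)$, so the trial step is accepted. The linear step with $w$ replaced by $0$ preserves $\Pi$ and obeys (3.1). The true iteration differs from it by $O(X^2)$ in $E_+$ and in $r_+/\nu$. Therefore

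$$\begin{gathered}E_+=E+O(X),\qquad U_+=U+O(X^2),\\ Z_+=ZP(\xi)+O(X^2),\qquad \nu_+\xi_+/\nu=Q(\xi)Z\xi+O(X^2).\end{gathered} \tag{3.2}$$

Let $H_{22}$ be the lower right block of the block triangular matrix $U^THU$. In the frame $U$, the lower component of $r_+$ is $(I-\lambda H_{22})w+O(\nu^2)$, with $\lambda=1+O(X)$. Passing to the frame $U_+$ adds $O(X^2)\|r_+\|=O(\nu X^3)$. So

$$w_+=(I-H_{22})w+O(\nu X^3). \tag{3.3}$$

*The motion in the plane.* Take $X_0$ small and start from

$$E_0=\operatorname{diag}(Z_0,tI),\qquad Z_0=X_0\,u(a^\perp)^T,\qquad \xi_0=b,\qquad 0<\nu_0<X_0^3.$$

Assume for now that $\|w_k\|\le\nu_kX_k^2$ at each iteration. Put $\xi_{-1}=a$, $z_0=X_0u$ and $z_{k+1}=Z_k\xi_k^\perp$. We prove by induction that

$$\begin{gathered}\gamma/2\le X_{k+1}/X_k\le(1+\gamma)/2,\qquad \nu_{k+1}\asymp X_k\nu_k,\qquad \langle\xi_k,M_k\xi_{k+1}\rangle=O(X_k),\\ \xi_{k+1}=\pm\xi_{k-1}+O(X_k),\qquad z_{k+1}=\langle\xi_{k-1},\xi_k\rangle z_k+O(X_k^2).\end{gathered} \tag{3.4}$$

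If these relations hold before step $k$, then $\sum_{j\le k}X_j=O(X_0)$ and $\nu_k\le X_k^3$. So $E_k$ and $M_k$ are within $O(X_0)$ of $E_*$ and $M_0$. Likewise, the lines of $\xi_{k-1},\xi_k$ are within $O(X_0)$ of those of $a,b$ in some order, and the line of $z_k$ is within $O(X_0)$ of that of $u$. We use only that these distances are below a fixed small number, so the constants do not grow with $k$.

By (3.2), $Z_k=z_k(\xi_{k-1}^\perp)^T+O(X_k^2)$. Both $z_k$ and $\xi_{k-1}$ stay away from the line of $\xi_k$, so $\|Q(\xi_k)Z_k\xi_k\|\asymp X_k$. This gives the second and third relations in (3.4). The fourth follows because $\xi_{k-1}$ and $\xi_{k+1}$ are both within $O(X_k)$ of the line that is $M_k$-orthogonal to $\xi_k$. The fifth follows from the expression for $Z_k$. It implies

$$X_{k+1}/X_k=|\langle\xi_{k-1},\xi_k\rangle|+O(X_k),$$

which gives the first.

By (3.4), $|\langle\xi_{k-1},\xi_k\rangle|=\gamma'+O(X_k)$ for a limit $\gamma'=\gamma+O(X_0)$. Hence $X_k\asymp X_0\gamma'^k$ and $\log\nu_k=\frac12k^2\log\gamma'+O(k)$. Since $e_k\asymp\nu_k$, this is the stated rate.

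If $n=2$ there is no component $w$, and the argument tolerates changes of order $X_0^2$ in $Z_0$ and of order $X_0$ in $\xi_0$. This proves the theorem for $n=2$.

*The choice of $w_0$.* Let $n\ge3$ and fix $N$. Let $\omega=(\omega_0,\dots,\omega_{N-1})$ range over a product of closed unit balls of $\mathbb R^{n-2}$, and put $\omega_N=0$. Define a modified run in which, at each $k\le N$, the component $w_k$ is overwritten by $\nu_kX_k^2\omega_k$. The matrix $B_k$ and the vector $\nu_k\xi_k$ are kept, and $x_k$ is recovered from the local inverse of $F$. The estimates above apply to this run.

Let $f_k(\omega)$ be the computed value of $w_{k+1}$ minus the value that overwrites it, divided by $\nu_kX_k^2$. The map $f$ is continuous. By (3.3) and (3.4), uniformly in $k$ and $N$,

$$f_k(\omega)=t_0\,\omega_k+O(X_0),$$

where $t_0=t/(1+t)$ (good) or $t_0=t$ (bad). For small $X_0$, the map $\omega\mapsto\omega-f(\omega)/t_0$ sends the product of balls into itself. By Brouwer's theorem $f$ has a zero, and at a zero the modified run is a true run.

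Thus the set of $w_0$ whose true run satisfies $\|w_k\|\le\nu_kX_k^2$ for $k\le N$ is nonempty. These sets are compact and decrease with $N$. Any point of their intersection gives the required run. □

The bound $(\kappa^2-1)/(\kappa^2+1)$ is the constant of Wielandt's inequality. The hypothesis $\kappa>1$ is needed. If $\kappa=1$, the good formula with $\lambda^1$ corresponds to $S=I$, and the proof of Theorem 2.7(c) applies to it with $\iota=1$.

By Theorem 2.7(c), matched damping has R-order greater than one when $n=2$. The next theorem shows that this fails in every higher dimension. We prescribe a run and then interpolate it with disjoint cutoff functions, a device also used by Liu, Li and Wen [2026].

**Theorem 3.2.** *Let $n\ge3$, let $C$ be constant, and use either formula with the matched parameter at every iteration. For every $\varepsilon>0$ there are a map $F$ with Lipschitz Jacobian, $F(0)=0$ and $J(0)=I$, and data $x_0$, $B_0$ within $\varepsilon$ of $0$, $I$, such that the run is regular, every trial step is accepted, and*

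$$e_k\ge\exp(-\exp(\Gamma\sqrt k))$$

*for some $\Gamma$ and all large $k$.*

**Proof.** It suffices to take $n=3$, since $F$ and $B_0$ can be extended by the identity. We construct the states in stages. Each stage begins with an orthonormal basis $u,v,w$, a small $X>0$, and a state such that

$$\begin{gathered}\|E-Xuv^T\|\le X^2,\qquad r\parallel u+v+w,\qquad 0<\|r\|\le X^2,\\ \operatorname{range}E\subset\Pi\equiv\operatorname{span}(u,r).\end{gathered} \tag{3.5}$$

The first stage has $E=Xuv^T$. Within a stage we number the steps from $0$, and constants are absolute.

*The linear orbit.* Consider the matched linear steps from (3.5). They take place in the invariant plane $\Pi$. Put $Z_k=E_k|_\Pi$ and $X_k=\|Z_k\|$. In the basis $u$, $f=(v+w)/\sqrt2$ of $\Pi$,

$$Z_0=(X/\sqrt2)\,uf^T+O(X^2),\qquad \xi_0=\pm(1,\sqrt2)/\sqrt3.$$

By (3.1), $\rho_0\asymp X_1\asymp X_0\asymp X$. For $k\ge1$, we have $Z_kp_{k-1}=0$ and $X_{k+1}=c_{k-1}X_k$, and the range of $Z_k$ lies in a fixed line within $O(X)$ of that of $u$.

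As long as the directions alternate near the lines of $\xi_0$ and $\xi_0^\perp$, neither of which contains $u$, (3.1) gives

$$\rho_k\asymp X_k,\qquad \xi_{k+1}=\pm\xi_k^\perp+O(X_k),\qquad c_k=O(X_k).$$

Then $X_k\le(\Gamma X)^k$ for $k\geq1$, so the total drift of the directions is $O(X)$ and they do remain near these lines. Lemma 2.3(b) gives $c_k\asymp X_{k+\iota}$. By induction the orbit never terminates, and

$$X_{k+1}\asymp X_kX_{k-1+\iota}\quad(k\ge1),\qquad X_{k+1}\ge X_k^3\quad(k\ge0). \tag{3.6}$$

Let $m\ge3$ be least with $X_{m-2}\le\|r_0\|^2$. Since $c_j=O(\rho_j)$,

$$X_{m+1}=X_1c_0\cdots c_{m-1}\le\Gamma^m\|r_m\|/\|r_0\|. \tag{3.7}$$

By (3.6), $c_m\rho_m\asymp X_mX_{m+\iota}=O(X_{m+1}X_{m-2})$ for both values of $\iota$. For any fixed $\Gamma$, a small $X$ ensures $\Gamma^m\le X_{m-2}^{-1/2}$. Hence

$$c_m\rho_m\le X_{m-2}^{1/2}\,\|r_m\|/\|r_0\|\le\|r_m\|. \tag{3.8}$$

*The end of a stage.* We follow the linear orbit for $m$ steps, and then take three more steps.

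At step $m$, add $\Delta=\langle p_m,p_{m+1}\rangle/\|p_m\|^2$ to $\lambda$, where $p_{m+1}$ is taken from the linear orbit. By (3.8), $\Delta=O(\|r_m\|)$. This leaves $E_{m+1}$ unchanged. As $H_{m+1}p_m=p_m$, it subtracts $\Delta p_m$ from both $r_{m+1}$ and $p_{m+1}$, a relative change of $O(c_m)$. Now $p_{m+1}\perp p_m$.

Step $m+1$ is a matched linear step, and (3.1) still gives $\rho_{m+1}\asymp X_{m+1}$. Since $P(p_m)P(p_{m+1})$ vanishes on $\Pi$, so does $E_{m+2}$. On the unit normal $v'=(v-w)/\sqrt2$ of $\Pi$, the matrix $E_{m+2}$ agrees with $E_0$. Moreover, $E_0v'=Xu/\sqrt2+O(X^2)$ lies in $\Pi$. Thus

$$E_{m+2}=X'u'v'^T,\qquad \|u'\|=1,\quad u'\perp v',\quad X/2\le X'\le3X/4.$$

Complete $u',v'$ to an orthonormal basis by $w'$.

At step $m+2$ we have $p=r$ and $\lambda=1$, so the step is $s=r_{m+2}$ and the linear residual vanishes. We prescribe instead a new residual $r'$, parallel to $u'+v'+w'$ and of norm $\|s\|^2$. Then $y=s-r'$. The secant update gives

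$$E'=E_{m+2}P(z)-r'z^T/\|z\|^2,$$

with $z=s$ (good) or $z=y$ (bad). So $E'=X'u'v'^T+O(\|s\|)$, and its range lies in $\operatorname{span}(u',r')$. Since $\rho_{m-2}=O(\|r_0\|^2)$ and the other ratios are $O(X)$, we have $\|s\|\le\|r_0\|^3$. Therefore $(E',r')$ satisfies (3.5) with $X'$, and the next stage begins.

*The rate.* By minimality, $X_{m-3}>\|r_0\|^2$. By (3.6) and (3.7), the numbers $X_{m-2},\dots,X_{m+1}$ and $\|r_m\|$ are then bounded below by a fixed power of $\|r_0\|$. Hence so is $\|r'\|$. If $R_j$ is the value of $-\log\|r\|$ at the start of stage $j$, we obtain

$$6R_j\le R_{j+1}\le\Gamma R_j.$$

In stage $j$ we have $-\log X_0=O(j+1)$, with a constant that depends on the first stage. By (3.6), $X_0^{3^{m-2}}\le\|r_0\|^2$, so $3^{m-2}\ge 2R_j/(-\log X_0)$. Thus $m\ge j$ for large $j$.

Now number the steps of all stages consecutively. If step $k$ belongs to stage $j$, then $j=O(\sqrt k)$, and $-\log\|r_k\|\le R_{j+1}\le\exp(O(\sqrt k))$.

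*The map $F$.* The steps $s_k=\lambda_kp_k$ just defined satisfy $r_{k+1}=r_k-s_k+\epsilon_k$ with $\|\epsilon_k\|\le\|r_k\|^2$. All $\rho_k$ are as small as we wish. Put

$$h_k=\sum_{i\ge k}\epsilon_i,\qquad x_k=-r_k-h_k.$$

Then $x_{k+1}-x_k=s_k$, $\|x_k\|\asymp\|r_k\|$ and $h_k=O(\|x_k\|^2)$. At the steps where $\lambda$ was changed, define $\beta_k=O(\|x_k\|)$ by $\lambda/(1+\beta_k)=\lambda+\Delta$. Put $\beta_k=0$ at the other steps.

Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the ball of radius $1/2$. Define

$$F(x)=x+\sum_k\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)\big[h_k+\beta_k(x-x_k)\big].$$

The terms have disjoint supports. Their values, first derivatives and second derivatives are uniformly $O(\|x\|^2)$, $O(\|x\|)$ and $O(1)$. So $J$ is Lipschitz, $F(0)=0$ and $J(0)=I$.

Finally, $F(x_k)=-r_k$ and $J(x_k)=(1+\beta_k)I$. The factor $1+\beta_k$ divides the parameter (1.1) and leaves the trial residual equal to that of the linear step. Hence (2.1) holds, and the algorithm generates exactly the prescribed run. □

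## 4. Final remarks.

In terms of the number of iterations needed to reach an error $\epsilon\to0$, the worst case over regular runs is as follows.

| Steps | Iterations |
|---|---|
| unit (Gay's rate) | $O(\log\log\epsilon^{-1})$ |
| matched, $n=2$ | $O(\log\log\epsilon^{-1})$ |
| matched, $n=3$ | of exact order $(\log\log\epsilon^{-1})^2$ |
| matched, $n\ge4$ | between the orders $(\log\log\epsilon^{-1})^2$ and $(\log\log\epsilon^{-1})^{n-1}$ |
| crossed, $n\ge2$ | of exact order $(\log\epsilon^{-1})^{1/2}$ |

This gives an asymptotic reason for tying the damping parameter to the secant formula, as Deuflhard, Freund and Walter [1990] recommended. The loss is also easy to avoid. By Theorem 2.7(b), taking the unit step at any fixed positive fraction of the iterations restores an R-order greater than one. Alternatively, one may damp only when the unit step fails (2.1). By Lemma 2.1, this happens finitely often in a regular run.

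Our bounds are asymptotic and their constants depend on $n$, so they do not replace dimension-free estimates when $k$ is small compared with $n$. We have not determined the exponent for matched damping when $n\ge4$. For $n\ge3$, the starting points of Theorem 3.1 are specially chosen, and we do not know whether crossed damping has R-order one for almost all initial data. Restarted and column-updating preconditioners are not covered.

## References

BROYDEN, C.G. (1965): A class of methods for solving nonlinear simultaneous equations, *Mathematics of Computation* **19**, pp. 577-593.

BROYDEN, C.G.; DENNIS, J.E., JR.; MORÉ, J.J. (1973): On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications* **12**, pp. 223-245.

DEMBO, R.S.; EISENSTAT, S.C.; STEIHAUG, T. (1982): Inexact Newton methods, *SIAM Journal on Numerical Analysis* **19**, pp. 400-408.

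DEUFLHARD, P.; FREUND, R.; WALTER, A. (1990): Fast secant methods for the iterative solution of large nonsymmetric linear systems, *Impact of Computing in Science and Engineering* **2**, pp. 244-276.

GAY, D.M. (1979): Some convergence properties of Broyden's method, *SIAM Journal on Numerical Analysis* **16**, pp. 623-630.

GRIEWANK, A. (1987): The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, *SIAM Journal on Numerical Analysis* **24**, pp. 684-705.

LIN, D.; YE, H.; ZHANG, Z. (2021): Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974.

LIU, B.; LI, C.; WEN, Z. (2026): The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

MARTÍNEZ, J.M. (1993): A theory of secant preconditioners, *Mathematics of Computation* **60**, pp. 681-698.

MARTÍNEZ, J.M. (1995): An extension of the theory of secant preconditioners, *Journal of Computational and Applied Mathematics* **60**, pp. 115-125.

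YE, H.; LIN, D.; ZHANG, Z. (2021): Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations, arXiv:2110.08572.
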